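# Can correlations cascade across spatial scales in strongly recurrent neuronal networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear theory of correlations in balanced networks treats each spatial Fourier mode separately. With $N$ neurons per population and $K=N^\gamma$ inputs per neuron from each population, it predicts that a feedforward chain of $P$ populations in one mode produces correlations of order $K^{P-1}/N$ for all $\gamma<1/(P-1)$. We ask whether chains in different modes can amplify one another, and prove that they can. We consider ring networks of binary neurons with quenched random connections, a stable balanced state and finitely many modes, every nonzero mode being explicitly feedforward. The neurons start independently at the balanced rates and are observed for times $o(\log N)$. Below a critical value of $\gamma$, and for generic parameters, amplified correlations equal the maximum of $K^{\text{edges}}/N^{\text{leaves}}$ over a family of trees, up to factors $N^{o(1)}$. The linear theory retains only the unbranched trees. Its exponents hold throughout this class for $\gamma<1/(2(P-1))$, half of the predicted range, and this bound is optimal. With two populations, correlations can decay as an arbitrarily small power of $N$ while $\gamma$ is arbitrarily close to $1/2$. In a linearly stable network of three populations with $1/2<\gamma<1$, spatially coherent inputs reach order one in a vanishing time.

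## I. Introduction

In strongly recurrent networks, large excitatory and inhibitory inputs cancel dynamically [1]. When the connectivity is unstructured, the same feedback keeps average correlations of order $1/N$ [2,3]. Darshan, van Vreeswijk and Hansel [4] found that spatial structure can change this. They linearized the dynamics on a ring and obtained one equation for each Fourier mode. A feedforward chain of $P$ populations in a mode then gives correlations of order $K^{P-1}/N$ in that mode. They concluded that the linearization is self-consistent while input correlations are small, which for such chains means
$$\gamma<\gamma_{\max}=\frac1{P-1}.$$
In particular, correlations in two-population networks should be at most of order $K/N$.

In this theory the order of the populations along a chain may differ from mode to mode. Inhibitory neurons can drive excitatory neurons at one spatial scale and be driven by them at another. Can the output of the first chain become the input of the second?

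A small input modulation of amplitude $u$ generates a harmonic of amplitude $u^2$. This is negligible compared with $u$. However, it lands in another mode, where it competes only with finite-size fluctuations of order $N^{-1/2}$. It can therefore dominate that mode while all input correlations are still small. We determine the resulting exponents for networks whose nonzero modes are explicitly feedforward, on times $o(\log N)$. The proofs start from the microscopic dynamics and use no closure assumption.

Section II defines the model, and Section III gives exact equations for its Fourier modes. Section IV explains the mechanism with two populations. Section V states the scaling theorems, and Section VI applies them to cascades of harmonics. Section VII treats a network beyond its critical connectivity. We close with a discussion. The longer proofs are in the Appendices.

## II. The network model

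### A. Architecture

We use the model of [4]. There are $D$ populations of $N$ neurons, located at $\theta_i=2\pi i/N$. The connections $\Lambda_{ij}^{\alpha\beta}\in\{0,1\}$ are independent and fixed in time, with
$$\Pr(\Lambda_{ij}^{\alpha\beta}=1)=p\,f_{\alpha\beta}(\theta_i-\theta_j),\qquad p=K/N,\quad K=N^\gamma,\quad 0<\gamma<1 .$$
Each $f_{\alpha\beta}(\theta)=\sum_nf^{(n)}_{\alpha\beta}e^{in\theta}$ is a strictly positive, even trigonometric polynomial with mean one. The input to neuron $(i,\alpha)$ is
$$h_i^\alpha=\frac1{\sqrt K}\sum_{\beta,j}J_{\alpha\beta}\Lambda_{ij}^{\alpha\beta}S_j^\beta+\sqrt K I_\alpha .$$
We write $J^{(n)}_{\alpha\beta}=J_{\alpha\beta}f^{(n)}_{\alpha\beta}$, and take $f_{\alpha\beta}=1$ if $J_{\alpha\beta}=0$.

### B. Dynamics and assumptions

Each state $S_i^\alpha\in\{0,1\}$ is updated at the times of an independent Poisson process of rate one. It is set to $1$ if $h_i^\alpha\ge T_\alpha$ and to $0$ otherwise.

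Let $\Phi$ be the standard normal distribution function. The balanced rates and the Taylor coefficients of the population transfer function are given by
$$m=-J^{-1}I,\qquad \sigma_\alpha^2=\sum_\beta J_{\alpha\beta}^2m_\beta,\qquad \Phi(\zeta_\alpha)=m_\alpha,\qquad g_{\alpha,k}=\frac{\Phi^{(k)}(\zeta_\alpha)}{k!\,\sigma_\alpha^k}.$$
The gain matrix is $G=\mathrm{diag}(g_{\alpha,1})$. The curvature $g_{\alpha,2}$ vanishes only if $m_\alpha=1/2$. We make two assumptions.

**(H1)** $J$ is invertible, $m\in(0,1)^D$, and all eigenvalues of $GJ$ have negative real part.

**(H2)** For each $n\ne0$, the graph with an arrow $\beta\to\alpha$ whenever $J^{(n)}_{\alpha\beta}\neq0$ has no directed cycle or self-loop.

Let $P$ be the largest number of populations on a directed path in any one of these graphs, and assume $P\ge2$. Every $GJ^{(n)}$ with $n\neq 0$ is nilpotent, so the network is stable in the linear theory. Generically, $P$ is the size of the largest Jordan block.

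Initially the neurons are independent of each other and of the connections. They are active with probabilities
$$\mu=m+K^{-1/2}J^{-1}(T_\alpha+\sigma_\alpha\zeta_\alpha)_\alpha ,$$
which puts the mean inputs at their balanced values.

### C. Correlations

Let $\langle\cdot\rangle_t$ be the time average over a window $[t_0,t_1]$ with
$$t_0\ge 0,\qquad t_1-t_0\ge1,\qquad t_1=o(\log N).$$
Both the waiting time and the length of the window may diverge. Set $\delta S=S-\langle S\rangle_t$ and
$$x_\alpha^{(n)}=\frac1N\sum_i(S_i^\alpha-\mu_\alpha)e^{-in\theta_i}.$$
The Fourier modes of the cross-correlations within population $\alpha$ are
$$C^{(n)}_{\alpha\alpha}=\frac1{N^2}\sum_{i\ne j}\langle\delta S_i^\alpha\delta S_j^\alpha\rangle_t\,e^{in(\theta_i-\theta_j)}
=\big\langle|x_\alpha^{(n)}-\langle x_\alpha^{(n)}\rangle_t|^2\big\rangle_t+O(1/N).\tag{1}$$

Probabilities refer to the connections, the initial state and the update times together. "With high probability" means with probability tending to one. We write $X\prec Y$ if, for every $\varepsilon>0$, $|X|\le N^\varepsilon Y$ with high probability, simultaneously for all times in $[0,t_1]$. The letter $c$ denotes a positive constant that may change from line to line.

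## III. Dynamics of the Fourier modes for $N,K\to\infty$

Let $\Psi_\alpha(\theta,S)$ be the probability that a neuron of population $\alpha$ at position $\theta$, with freshly drawn connections, is at or above threshold in configuration $S$. Call $S$ *admissible* if
$$\sqrt K\sum_n|f^{(n)}_{\alpha\beta}x_\beta^{(n)}|\le1\quad\text{for all }\alpha,\beta .$$
At admissible times put
$$\eta_\alpha^{(n)}=\frac1N\sum_i\big[\mathbf 1(h_i^\alpha\ge T_\alpha)-\Psi_\alpha(\theta_i,S)\big]e^{-in\theta_i},$$
and put $\eta^{(n)}_\alpha=0$ at other times. As long as $S$ is admissible, the update rule gives exactly
$$dx_\alpha^{(n)}=\Big[-x_\alpha^{(n)}+\frac1N\sum_i\big(\Psi_\alpha(\theta_i,S)-\mu_\alpha\big)e^{-in\theta_i}\Big]dt+d\xi_\alpha^{(n)}.\tag{2}$$
Here $\xi(t)=\int_0^t\eta\,ds+W(t)$, and $W$ is the martingale generated by the update times.

Fix $r_*\ge2$ with $Kp^{r_*}\le N^{-2}$. For a given $\alpha$, define the fields
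$$u_{\beta1}(\theta)=\sqrt K\sum_nf_{\alpha\beta}^{(n)}x_\beta^{(n)}e^{in\theta},\qquad
u_{\beta r}(\theta)=p^{r-1}\sum_n(f_{\alpha\beta}^r)^{(n)}x_\beta^{(n)}e^{in\theta}\quad(2\le r\le r_*).$$
The fields with $r\ge2$ are always $O(p)$. The next three lemmas hold under (H1) for every $\gamma\in(0,1)$. They are proved in Appendices A and B.

*Lemma 1:* There are $\rho>0$ and functions $\psi_\alpha$, analytic and bounded uniformly in $N$ on the polydisc $|u_{\beta1}|<2$, $|u_{\beta r}|<\rho$ ($r\geq2$), such that
$$\Psi_\alpha(\theta,S)=\psi_\alpha(u(\theta))+O(N^{-2})$$
for admissible $S$. Each Taylor coefficient of $\psi_\alpha$ at zero that involves only the $u_{\beta1}$ is within $O(N^{-c})$ of the corresponding coefficient of
$$m_\alpha+\sum_{k\ge1}g_{\alpha,k}\Big(\sum_\beta J_{\alpha\beta}u_{\beta1}\Big)^k .$$

*Lemma 2:* For each fixed mode,
$$\int_0^{t_1}|\eta|^2dt\prec \frac1N,\qquad |\xi(t)-\xi(s)|\prec\sqrt{\frac{|t-s|}N}+\frac1N .$$

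Call a neuron *ready* if an update would change its state.

*Lemma 3:* Fix $d$. With high probability, at all admissible times $t\le t_1$, in every population and for every real trigonometric polynomial $a$ of degree at most $d$,
$$\frac1N\sum_{i\text{ ready}}a(\theta_i)^2\ge c\,e^{-t_1}\max_\theta a(\theta)^2 .$$

Lemma 2 bounds the noise from above, even though the activity depends on the connections. Lemma 3 shows that the noise does not die out.

## IV. The mechanism in a two-population network

Take an excitatory and an inhibitory population with
$$f_{EI}=1+2a\cos\theta,\qquad f_{IE}=1+2a\cos2\theta,\qquad f_{EE}=f_{II}=1 .$$
Mode 1 is a chain $I\to E$ and mode 2 is a chain $E\to I$. The linear theory predicts that $C^{(1)}_{EE}$ and $C^{(2)}_{II}$ are both of order $K/N$.

Equation (2) suggests a second route into mode 2. Each modulated connection multiplies an amplitude by $\sqrt K$, and the curvature squares the input:
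$$x_I^{(1)}\sim N^{-1/2},\qquad x_E^{(2)}\sim\big(\sqrt Kx_I^{(1)}\big)^2\sim\frac KN,\qquad x_I^{(2)}\sim\frac{K^{3/2}}N .$$
This route contributes $K^3/N^2$ to $C^{(2)}_{II}$, which exceeds $K/N$ once $K\gg\sqrt N$. It uses three connections and two copies of the initial fluctuation, arranged as a tree. The next section turns this power counting into a theorem.

## V. Scaling theorems for trees

A *label* is a pair $v=(\alpha,n)$ with $n\neq0$. We write $x_v=x_\alpha^{(n)}$ and $C_v=C^{(n)}_{\alpha\alpha}$.

A *tree* is a finite rooted tree with ordered children and labelled vertices, subject to one rule. If a vertex $(\alpha,n)$ has children $(\beta_1,n_1),\dots,(\beta_k,n_k)$, where $k\ge1$, then
$$n_1+\dots+n_k=n\quad\text{and}\quad J^{(n_l)}_{\alpha\beta_l}\ne0\ \text{ for all }l.\tag{3}$$
Let $e(\mathsf T)$ and $\ell(\mathsf T)$ be the numbers of edges and leaves. A single vertex counts as one leaf. Define
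$$\gamma_c=\inf_{e(\mathsf T)\ge1}\frac{\ell(\mathsf T)}{e(\mathsf T)},\qquad
\kappa(v)=\min_{\mathsf T\text{ rooted at }v}\big[\ell(\mathsf T)-\gamma e(\mathsf T)\big].$$
We call $\ell-\gamma e$ the *cost*. For $\gamma<\gamma_c$ it is at least $(\gamma_c-\gamma)e$. Hence $0<\kappa(v)\le1$, and only finitely many trees attain the minimum. We call them *optimal*.

Different optimal trees might cancel. To account for this, give each vertex as in Eq. (3) the factor $g_{\alpha,k}\prod_lJ^{(n_l)}_{\alpha\beta_l}$, and each leaf labelled $v'$ an indeterminate $y_{v'}$. Let $Y_v(y)$ be the sum, over the optimal trees rooted at $v$, of the product of these factors.

*Correlation Theorem 1:* Assume (H1), (H2) and $\gamma<\gamma_c$. For every label $v$,
$$x_v\prec N^{-\kappa(v)/2},\qquad C_v\prec N^{-\kappa(v)} .$$
If $\kappa(v)<1$ and $Y_v$ is not the zero polynomial, then
$$\boxed{\,C_v=N^{o(1)}\max_{\mathsf T\text{ rooted at }v}\frac{K^{e(\mathsf T)}}{N^{\ell(\mathsf T)}}\,}\tag{4}$$
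in the sense that $C_v>0$ with high probability and $\log C_v/\log N\to-\kappa(v)$ in probability. For fixed $J$, $\gamma$ and pattern of nonzero Fourier coefficients, $Y_v\not\equiv0$ for almost all values of these coefficients and of the external inputs.

The proof is in Appendices C and D. For $v=(\alpha,n)$, let $P(v)$ be the number of populations on the longest path of mode $n$ that ends at $\alpha$.

*Correlation Theorem 2:* Under (H2),
$$\tfrac12\gamma_{\max}\le\gamma_c\le\gamma_{\max}.$$
If $\gamma<\gamma_{\max}/2$, all optimal trees are unbranched and $N^{-\kappa(v)}=K^{P(v)-1}/N$.

*Proof.* Cut a tree at its branching vertices. Each piece is a directed path within one mode and has at most $P-1$ edges. The piece between the root and the first branching vertex (or the only leaf) has at most $P(v)-1$ edges. There are at most $2(\ell-1)$ other pieces. Therefore
$$e\le P(v)-1+2(\ell-1)(P-1).$$
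This gives $\gamma_c\ge\gamma_{\max}/2$, and a longest path gives $\gamma_c\le\gamma_{\max}$. It also gives
$$\ell-\gamma e\ge1-\gamma(P(v)-1)+(\ell-1)\big[1-2\gamma(P-1)\big].$$
A longest path ending at $v$ attains this bound with $\ell=1$. For $\gamma<\gamma_{\max}/2$, every branched tree costs more. ∎

## VI. Application to harmonic cascades

### A. Two populations

Fix $L\ge2$ and $0<a<1/(2L)$. Take $f_{EE}=f_{II}=1$ and
$$f_{EI}=1+2a\sum_{k\le L,\ k\text{ odd}}\cos(2^{k-1}\theta),\qquad
f_{IE}=1+2a\sum_{k\le L,\ k\text{ even}}\cos(2^{k-1}\theta),$$
with $k\geq1$. We call mode $\pm2^{k-1}$ *stage* $k$. Successive stages point in opposite directions, and $P=2$.

*Corollary:* Assume (H1) and $m_E,m_I\ne1/2$. Then $\gamma_c=2^{L-1}/(2^L-1)$. For $1/2<\gamma<\gamma_c$ and $n=1,2,4,\dots,2^{L-1}$, the population $\alpha$ that receives mode $n$ has
$$C^{(n)}_{\alpha\alpha}=N^{o(1)}\,\frac{K^{2n-1}}{N^n}.\tag{5}$$

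*Proof.* Let $1/2<\gamma<2^{L-1}/(2^L-1)$ and set $d_k=\gamma-2^{k-1}(2\gamma-1)$. Then
$$1-\gamma=d_1>\dots>d_L>0,\qquad d_k=2d_{k-1}-\gamma .$$
A *branch of stage $k$* is a subtree whose top vertex has mode $\pm2^{k-1}$, together with the edge to its parent. We claim that it costs at least $d_k$, with equality only for the complete binary tree whose leaves are at stage 1.

We use induction on the size of the branch. If its top vertex is a leaf, the cost is $d_1$. Otherwise its children have stages $j\neq k$. Those with $j>k$ have modes divisible by $2^k$, and those with $j<k$ have modes of size at most $2^{k-2}$. By Eq. (3), at least two children have $j<k$. The cost is then at least $2d_{k-1}-\gamma=d_k$. Equality requires exactly two children, both optimal branches of stage $k-1$. This proves the claim.

All trees thus have positive cost in this range of $\gamma$. The binary branch of stage $L$ has $2^{L-1}$ leaves and $2^L-1$ edges, which identifies $\gamma_c$.

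A root of mode $2^{k-1}$ that is not a leaf needs a child of stage at most $k$. In the receiving population, the unique optimal tree is therefore the binary branch of stage $k$. Its weight involves only gains, curvatures and nonzero couplings, so Eq. (4) applies. ∎

The correlations in Eq. (5) equal $K^{-1}(K^2/N)^n$, up to $N^{o(1)}$, and grow toward finer spatial scales. As $\gamma\uparrow\gamma_c$, the decay exponent of the last mode tends to zero. As $L$ grows, $\gamma_c\to1/2$.

Thus, for every $\varepsilon>0$, there is a fixed two-population architecture and a $\gamma<1/2+\varepsilon$ for which correlations exceed $N^{-\varepsilon}$ with high probability. The linear theory predicts at most $N^{-1/2+\varepsilon}$. No tuning is needed. For example, the couplings and external inputs of the solid curves in Fig. 2 of [4] satisfy the hypotheses, with $m_E=0.125$ and $m_I=0.135$.

### B. Longer chains

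Replace the modulated connection of each stage by a path through $P-2$ new populations, which receive and send no other nonzero mode. Assumption (H1) can be met, for example, by inhibitory populations with a strictly diagonally dominant $J$ and $I=-Jm$.

The same induction applies with $\gamma$ replaced by $(P-1)\gamma$ in $d_k$. A branch ending with the $j$th link of stage $k$ costs at least $d_k+(P-1-j)\gamma$. At a new population, equality requires exactly one child, because every extra child has positive cost. Hence
$$\gamma_c=\frac{2^{L-1}}{2^L-1}\,\gamma_{\max},\qquad C_{\alpha\alpha}^{(n)}=N^{o(1)}\frac{K^{(2n-1)(P-1)}}{N^n}\quad\text{for }\tfrac12\gamma_{\max}<\gamma<\gamma_c .$$
The factor $1/2$ in Theorem 2 is therefore optimal for every $P$.

## VII. Beyond the critical number of inputs

In a finite cascade the decay exponent reaches zero continuously at $\gamma_c$. A cascade that closes on itself can behave differently.

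Take three populations and $(n_1,n_2,n_3)=(1,3,-4)$. Population $\beta$ sends mode $n_\beta$ to the other two:
$$f_{\alpha\beta}=1+2a_{\alpha\beta}\cos(n_\beta\theta)\quad(\alpha\ne\beta),\qquad f_{\alpha\alpha}=1,\qquad |a_{\alpha\beta}|<\tfrac12 .$$
Assume (H1) and
$$\chi_\alpha=2g_{\alpha,2}\prod_{\beta\ne\alpha}J_{\alpha\beta}a_{\alpha\beta}>0\quad(\alpha=1,2,3).\tag{6}$$
If no coupling vanishes and no rate equals $1/2$, this is only a choice of signs of the $a_{\alpha\beta}$.

Here (H2) holds with $P=2$. Since $n_1+n_2+n_3=0$, there are binary trees of every depth, and $\gamma_c=1/2$. The spatial modulation of the mean inputs is measured by $w_\beta=\sqrt Kx_\beta^{(n_\beta)}$.

*Correlation Theorem 3:* In this network, the following hold.

(a) If $\gamma<1/2$, then $w_\beta\prec\sqrt{K/N}$, and $C_{\alpha\alpha}^{(n_\beta)}=N^{o(1)}K/N$ for $\alpha\ne\beta$.

(b) If $1/2<\gamma<1$, there is $\delta>0$, independent of $N$, such that the first time $t_\delta$ at which $|w|\ge\delta$ satisfies
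$$\lim_{s\to\infty}\limsup_{N\to\infty}\Pr\big(t_\delta>s\sqrt N/K\big)=0 .$$

Part (a) follows from Theorems 1 and 2. Part (b) is proved in Appendix E. For $K\gg\sqrt N$, the fluctuations of independent neurons are already large enough to trigger an explosive three-wave interaction, a mechanism known from plasma physics [5]. The linear theory predicts $w$ of order $\sqrt{K/N}$ on both sides of this threshold.

## VIII. Discussion

### A. Main results

The Jordan forms of the individual modes do not determine the size of the correlations. The additive relations among the modes matter as well. In the networks studied here, every edge of a tree contributes a factor $K$ and every leaf a factor $1/N$. Branching cannot change the exponents below $\gamma_{\max}/2$, and it can change them immediately above that value.

### B. Scope of the results

The theorems concern the quenched binary network, started as in Section II and observed for times $o(\log N)$. They do not describe its stationary distribution at fixed $N$. The lower bound in Theorem 1 uses noise generated inside the observation window, so the correlations it describes are continually renewed.

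We determine exponents and not prefactors, and we do not estimate the network sizes at which the cascade becomes visible. Theorem 3(b) shows that the network leaves the regime of weakly modulated inputs, but does not say where it goes.

### C. Relation to previous works

The model, the law $K^{P-1}/N$ and the exponent $\gamma_{\max}$ are due to [4]. Amplification by effectively feedforward circuits goes back to [6]. Other theories of spatial correlations also solve linear equations mode by mode [7,8].

The closest nonlinear work is the loop expansion of Ocker et al. [9], which shows that transfer-function nonlinearities modify correlations and can destabilize spiking networks. Dahmen et al. [10] include higher cumulants in binary networks. Here the nonlinear terms exceed the linear ones by powers of $N$, and the remainder is controlled. This contrasts with the linear equivalence found for randomly coupled rate networks [11]. A rigorous limit for balanced networks was obtained in [12], for all-to-all connections with stochastic synapses.

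Several ideas come from other fields. The combination of non-normal amplification and quadratic mixing underlies threshold exponents in shear flows [13]. Conditioning a random matrix on the history of the dynamics follows Bolthausen [14]. The principle that answers of a few bits create little bias is familiar from adaptive data analysis [15]. Appendix D adapts the idea of Norris's lemma [16].

### D. Directions for future work

Hidden feedforward structures and feedback within a nonzero mode are excluded by (H2), and would need different weights on the trees. It would also be useful to find the prefactors in Eq. (4) and the state reached after the explosion in Theorem 3.

## References

[1] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996); Neural Comput. **10**, 1321 (1998).

[2] A. Renart et al., Science **327**, 587 (2010).

[3] M. Helias, T. Tetzlaff and M. Diesmann, PLoS Comput. Biol. **10**, e1003428 (2014).

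[4] R. Darshan, C. van Vreeswijk and D. Hansel, *How strong are correlations in strongly recurrent neuronal networks?*, arXiv:1803.00643.

[5] B. Coppi, M. N. Rosenbluth and R. N. Sudan, Ann. Phys. **55**, 207 (1969).

[6] B. K. Murphy and K. D. Miller, Neuron **61**, 635 (2009); M. S. Goldman, Neuron **61**, 621 (2009).

[7] R. Rosenbaum, M. A. Smith, A. Kohn, J. E. Rubin and B. Doiron, Nat. Neurosci. **20**, 107 (2017).

[8] Y.-L. Shi, R. Zeraati, A. Levina and T. A. Engel, arXiv:2207.07930.

[9] G. K. Ocker, K. Josić, E. Shea-Brown and M. A. Buice, arXiv:1610.03828.

[10] D. Dahmen, H. Bos and M. Helias, arXiv:1512.01073.

[11] D. G. Clark, arXiv:2604.23489.

[12] J. MacLaurin and P. Vilanova, arXiv:2412.17273.

[13] L. N. Trefethen, A. E. Trefethen, S. C. Reddy and T. A. Driscoll, Science **261**, 578 (1993); J. S. Baggett and L. N. Trefethen, Phys. Fluids **9**, 1043 (1997).

[14] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

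[15] G. Blanc, arXiv:2302.08661.

[16] J. Norris, *Simplified Malliavin calculus*, Séminaire de Probabilités XX, 101 (1986).

## Appendix A: The transfer function

We prove Lemma 1. Fix $\alpha$ and $\theta$. The number $k_\beta$ of active inputs from population $\beta$ is a sum of independent Bernoulli variables with means $p_j=pf_{\alpha\beta}(\theta-\theta_j)$. On $|z|\le1$ its generating function is
$$\exp\sum_{r\ge1}\frac{(-1)^{r-1}}r\lambda_r(z-1)^r,\qquad\lambda_r=\sum_jS_j^\beta p_j^r .$$
For large $N$,
$$\lambda_1=K\mu_\beta+\sqrt Ku_{\beta1},\qquad\lambda_r=K\big[p^{r-1}\mu_\beta(f_{\alpha\beta}^r)^{(0)}+u_{\beta r}\big]\quad(2\le r\le r_*).$$
Truncate the exponent at $r_*$ and call the result $\mathcal G_\beta(z)=\sum_ka_{\beta,k}(u)z^k$. We now allow $u$ to be complex.

On $|z|=1$ we have $\mathrm{Re}(z-1)=-|z-1|^2/2$. For small $\rho$, uniformly on the polydisc,
$$|\mathcal G_\beta|=O\big(e^{-cK|z-1|^2}\big),\qquad
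\big|z\mathcal G_\beta'/\mathcal G_\beta-K\mu_\beta\big|=O\big(\sqrt K+K|z-1|\big).$$
Parseval's identity gives
$$\sum_k\Big[1+\frac{(k-K\mu_\beta)^2}K\Big]|a_{\beta,k}|^2=O(K^{-1/2}).$$
The reciprocals of the bracketed weights sum to $O(\sqrt K)$. By Cauchy–Schwarz, $\sum_k|a_{\beta,k}|=O(1)$. Hence
$$\psi_\alpha(u)=\sum_{k_1,\dots,k_D}\mathbf 1\Big(K^{-1/2}\sum_\beta J_{\alpha\beta}k_\beta+\sqrt KI_\alpha\ge T_\alpha\Big)\prod_\beta a_{\beta,k_\beta}(u)$$
is analytic and uniformly bounded.

The coefficients of the discarded part of the exponent have $\ell^1$ norm at most $\sum_{r>r_*}2^r\lambda_r=O(Kp^{r_*})$. This norm is submultiplicative, so $\Psi_\alpha=\psi_\alpha+O(N^{-2})$.

Finally, take real $u_{\beta1}\in[-1,1]$ and $u_{\beta r}=0$ for $r\ge2$. A change of $O(p)$ in the latter variables makes $\lambda_r=0$ for $r\geq 2$, so that the $k_\beta$ are Poisson. The Berry–Esseen theorem gives
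$$\psi_\alpha=\Phi\Big(\zeta_\alpha+\sigma_\alpha^{-1}\sum_\beta J_{\alpha\beta}u_{\beta1}\Big)+O(K^{-1/2}+p).$$
Both functions have bounded derivatives of each order. Finite differences with step $s$ show that their $k$th derivatives at zero differ by $O(s+s^{-k}(K^{-1/2}+p))$. Taking $s$ to be a small negative power of $N$ completes the proof. ∎

## Appendix B: Fluctuations due to the quenched connections

### 1. Conditioning on the activity

Fix a population. Let $\omega^i\in\{0,1\}^{DN}$ be the row of connections into neuron $i$. Let $\pi_\theta$ be the law of a row at position $\theta$, and $\pi_i=\pi_{\theta_i}$. Let $\mathcal H_t$ be generated by all update times and by the activity up to time $t$.

Define $\Omega_i$ as the set of rows that reproduce the observed outcome of each update of neuron $i$ up to time $t$, given the configuration just before that update. A connectivity produces the observed history if and only if each of its rows lies in the corresponding set. Given $\mathcal H_t$, the rows are therefore independent, with laws $\pi_i(\cdot\mid\Omega_i)$.

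An update of $i$ splits $\Omega_i$ into at most two parts and retains each with its conditional probability. Thus
$$\rho_i=\mathbf 1_{\Omega_i}/\pi_i(\Omega_i)-1\in L^2(\pi_i)$$
is a martingale that changes only at updates of $i$. Each such update multiplies $1/\pi_i(\Omega_i)$ by at most two in conditional expectation. The number of updates is Poisson with mean $t$, so
$$\mathbb E\|\rho_i\|^2\le\mathbb E\,\pi_i(\Omega_i)^{-1}\le e^t .$$

To compare different positions, let $p_j(\theta)$ be the connection probabilities, with $j$ now running over all $DN$ neurons. Let $U_\theta$ map a function in $L^2(\pi_\theta)$ to its coefficients in the orthonormal basis
$$\prod_{j\in B}\frac{\omega_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad B\subset\{1,\dots,DN\}.$$
These are isometries onto a common space. For an arc $\mathsf a$ of the ring, put $M_{\mathsf a}=\sum_{\theta_i\in\mathsf a}U_{\theta_i}\rho_i$. Orthogonality of martingale increments gives
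$$\mathbb E\|M_{\mathsf a}\|^2\le e^t\,\#\{i:\theta_i\in\mathsf a\}.\tag{B1}$$

### 2. Regularity along the ring

For an admissible $S$, let $F(\omega)=\mathbf 1(h\ge T_\alpha)$, where $h$ is the input through row $\omega$. We claim that, uniformly in $S$,
$$\|U_\theta F-U_{\theta'}F\|^2=O(\Delta\log N),\qquad\Delta=|\theta-\theta'|.\tag{B2}$$

Put $\delta=\max(\Delta,K^{-1/2})$. Let $\phi$ be the threshold function itself if $\Delta\le K^{-1/2}$, and a linear ramp of width $\delta$ at the threshold otherwise. By Berry–Esseen, $h$ lies in any interval of length $O(\delta)$ with probability $O(\delta)$. Thus $\|F-\phi(h)\|^2=O(\Delta)$ at every position.

A function of one coordinate has coefficients $F(0)+p_jD_jF$ and $\sqrt{p_j(1-p_j)}\,D_jF$, where $D_jF=F(1)-F(0)$. Differentiating these and using the product rule gives
$$U_\theta^{-1}\partial_\theta U_\theta=\frac12\sum_jp_j'\Big(\frac{\omega_j}{p_j}+\frac{1-\omega_j}{1-p_j}\Big)D_j .$$
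Applied to $\phi(h)$, with $j_\beta=J_{\alpha\beta}/\sqrt K$, this yields
$$\frac12\sum_\beta\Big(R_\beta^+\big[\phi(h+j_\beta)-\phi(h)\big]+R_\beta^-\big[\phi(h)-\phi(h-j_\beta)\big]\Big),$$
where
$$R_\beta^+=\sum_j p_j'\frac{1-\omega_j}{1-p_j},\qquad R_\beta^-=\sum_j p_j'\frac{\omega_j}{p_j},$$
and the sums run over the active neurons of population $\beta$.

Both sums have mean $\sqrt Ku_{\beta1}'(\theta)=O(\sqrt K)$ and variance $O(K)$. Their terms are independent, and bounded because $f>0$. By Bernstein's inequality they are $O(\sqrt{K\log N})$ outside an event of probability $N^{-10}$, and they are always $O(N)$.

The differences of $\phi$ are $O(1/(\delta\sqrt K))$ and vanish unless $|h-T_\alpha|=O(\delta)$. Therefore $\|\partial_\theta U_\theta\phi(h)\|^2=O(\delta^{-1}\log N)$. Integrating from $\theta$ to $\theta'$ proves Eq. (B2).

### 3. Proof of Lemma 2

Given $\mathcal H_t$, the variance of $N\eta$ is at most $N$. At an admissible time its conditional mean is
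$$\sum_i\langle U_{\theta_i}\rho_i,V(\theta_i)\rangle,\qquad V(\theta)=e^{-in\theta}U_\theta F .$$
Divide the ring dyadically until every arc contains at most one neuron, which takes $O(\log N)$ levels. Choose a point $\theta_{\mathsf a}$ in every arc, using the neuron's position at the last level. If $\mathsf a'$ is the parent of $\mathsf a$, the sum telescopes to
$$\langle M_{\rm ring},V(\theta_{\rm ring})\rangle+\sum_{\mathsf a\neq{\rm ring}}\langle M_{\mathsf a},V(\theta_{\mathsf a})-V(\theta_{\mathsf a'})\rangle .$$
Equation (B2) is uniform in $S$, so the dependence of $F$ on the history causes no difficulty. By Eq. (B1), level $k$ has root mean square
$$O\big(2^k\cdot\sqrt{e^tN2^{-k}}\cdot\sqrt{2^{-k}\log N}\big)=O\big(\sqrt{e^tN\log N}\big).$$
Hence $\mathbb E|\eta(t)|^2=O(e^t\log^3N/N)$. Since $e^{t_1}=N^{o(1)}$, Markov's inequality gives the first assertion. Cauchy–Schwarz then bounds the increments of $\int\eta$.

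The martingale $W$ has jumps of size $1/N$ and predictable variance at most $1/N$ per unit time. Bernstein's inequality for martingales bounds its increments on a grid of mesh $1/N$ as required. Between grid points there are $\prec1$ updates, and the compensator moves by at most $1/N$. ∎

### 4. Proof of Lemma 3

Divide the ring into a fixed number of arcs, so short that every trigonometric polynomial $a$ of degree at most $d$ satisfies $|a|\ge\frac12\max|a|$ on one of them. With high probability, each arc contains at least $cNe^{-t_1}$ neurons that are not updated before $t_1$.

Given $\mathcal H_{t_1}$, their rows are independent with the original laws. In any admissible configuration each of them is ready with probability at least $c$, by Berry–Esseen. With high probability the network visits $O(Nt_1)$ configurations, all $\mathcal H_{t_1}$-measurable. Chernoff's inequality and a union bound finish the proof. ∎

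## Appendix C: The upper bound in Theorem 1

We keep all labels with $|n|\le d$, where $d$ exceeds the mode of interest and $r_*\max\deg f_{\alpha\beta}$. Removing the root of a tree gives
$$\kappa(v)=\min\Big\{1,\ \min_{(v_1,\dots,v_k)}\sum_l\big[\kappa(v_l)-\gamma\big]\Big\},\tag{C1}$$
where the lists satisfy Eq. (3). Call a list *tight* if its sum equals $\kappa(v)$. Define
$$z_v=N^{\kappa(v)/2}x_v,\qquad Q_v(z)=\sum_{\text{tight lists}}g_{\alpha,k}\prod_lJ^{(n_l)}_{\alpha\beta_l}z_{v_l}.$$
If $z_{v'}$ occurs in $Q_v$, the largest optimal tree at $v$ has more edges than the largest at $v'$. The system $Q$ is therefore triangular.

A label $v'$ that can be a child satisfies $\kappa(v')>\gamma$, since adding one edge above it gives a tree of positive cost. Choose $b>0$ such that:

- $3b<\kappa(v)$ for all retained labels;
- $3b<\kappa(v')-\gamma$ for all possible children, so that also $p\le N^{-3b}$;
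- $\mu-m$ and the errors in the constant and linear coefficients of Lemma 1 are $O(N^{-2b})$.

For a sufficiently small $\varepsilon>0$, let $\tau$ be the first time at which some $|z_v|>N^\varepsilon$ or $\sqrt K|x^{(0)}|>N^{-b}$. Before $\tau$ the configuration is admissible, and all retained modes and all fields are $O(N^{-b})$.

### 1. Nonzero modes

Expand $\psi_\alpha$ to order $k_*=\lceil1/b\rceil$, with remainder $O(1/N)$. For large $N$, the sum in Eq. (2) selects exactly the monomials whose modes add up to $n$. Up to constants, their factors are of three types:

1. $\sqrt Kx_{v'}$, where $v'$ is a possible child of a vertex in population $\alpha$;
2. $\sqrt Kx_\beta^{(0)}$;
3. $p^{r-1}x_\beta^{(n')}$, where $r\ge2$ and $n'$ is a sum of at most $r$ nonzero modes of $f_{\alpha\beta}$.

A factor of type 1 is $z_{v'}$ times its *nominal size* $N^{-(\kappa(v')-\gamma)/2}$, which is at least $\sqrt p$. By Eq. (C1), a monomial with only such factors has nominal size $N^{-\kappa(v)/2}$ if its list is tight. Otherwise it is smaller by a power of $N$.

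In any other monomial, delete the factors of type 2. Replace each factor of type 3 by the at most $r$ factors of type 1 whose modes add up to $n'$. Their nominal sizes have product at least $p^{r/2}\ge p^{r-1}$. The resulting list has total mode $n\ne0$, so it is nonempty and satisfies Eq. (3). Each deletion or replacement leaves a spare factor $O(N^{-b})$. The original monomial is thus $O(N^{-\kappa(v)/2-b+k_*\varepsilon})$.

There are finitely many monomials. For small $\varepsilon$ we obtain, before $\tau$,
$$dz_v=\big[-z_v+Q_v(z)+O(N^{-c})\big]dt+N^{\kappa(v)/2}d\xi_v .\tag{C2}$$
We have $z_v(0)\prec1$ by independence, and $N^{\kappa(v)/2}\xi_v\prec1$ by Lemma 2. Solving in triangular order gives $z_v\prec1$ on $[0,\min(\tau,t_1)]$.

### 2. The uniform mode

The vector $\bar u=\sqrt Kx^{(0)}$ satisfies
$$d\bar u=(\sqrt KGJ-1)\bar u\,dt+\sqrt K\,\mathcal R\,dt+\sqrt K\,d\xi^{(0)},\qquad\mathcal R=O(N^{-2b}).$$
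By (H1), the propagator is $O(e^{-c\sqrt Kt})$. Variation of constants, with an integration by parts in the noise term, gives
$$\sup|\bar u|=O\big(|\bar u(0)|+\sup|\mathcal R|+\sqrt K\sup|\xi^{(0)}|\big).\tag{C3}$$
Hence $\bar u\prec N^{-3b/2}$ on $[0,\min(\tau,t_1)]$.

Neither stopping threshold is reached, so $\tau>t_1$ with high probability. With Eq. (1), this proves the upper bounds. ∎

## Appendix D: The lower bound in Theorem 1

Fix $v$ with $\kappa(v)<1$ and $Y_v\not\equiv0$, and fix $\varepsilon>0$. By Eq. (1), it suffices to show that the event
$$\mathcal E=\big\{\langle|z_v-\langle z_v\rangle_t|^2\rangle_t\le N^{-\varepsilon}\big\}$$
has probability tending to zero.

Use the real and imaginary parts of the $z_{v'}$ with positive mode as coordinates. Let $X$ be the vector field $-z+Q(z)$. Let $\partial_j$ be the derivatives in those coordinates for which $\kappa(v')=1$. These are the directions in which the noise in Eq. (C2) survives.

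Call a random variable *small* if, for some $c>0$, the probability that $\mathcal E$ occurs and its modulus exceeds $N^{-c}$ tends to zero. Let $\mathcal I$ be the set of real polynomials $q$ for which $\sup_{[t_0,t_1]}|q(z)|$ is small. Since $z\prec1$, $\mathcal I$ is an ideal. We will show that $1\in\mathcal I$, which means that $\Pr(\mathcal E)\to0$.

### 1. Three estimates

First, Eq. (C2) and Lemma 2 give $|z(t)-z(s)|\prec|t-s|^{1/2}+N^{-1/2}$. Averaging over intervals of length $N^{-c/2}$ shows that
$$\sup_{s,t\in[t_0,t_1]}\Big|\int_s^tq(z)\,dt'\Big|\text{ small}\quad\Longrightarrow\quad\sup_{[t_0,t_1]}|q(z)|\text{ small}.\tag{D1}$$
This remains true if a random constant is subtracted from $q(z)$.

Second, let $\Delta U$ be the change of $U=q(z)$ when one neuron flips. Put $\mathcal LU=\sum\Delta U$ and $\Gamma U=\sum(\Delta U)^2$, with sums over ready neurons. Then $U-\int\mathcal LU$ is a martingale with bracket $\int\Gamma U$.

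A flip of $(i,\alpha)$ changes $z_{(\alpha,n)}$ by $\pm N^{\kappa(\alpha,n)/2-1}e^{-in\theta_i}$. Thus $\Delta U=\pm N^{-1/2}[a_\alpha(\theta_i)+O(N^{-c})]$, where $a_\alpha$ is a trigonometric polynomial whose coefficients are, up to sign, the $\partial_jq(z)$ of population $\alpha$. Taylor's formula and Lemma 3 give, with high probability,
$$|\mathcal LU-Xq|=O\big(\nu\,[\,|\partial q|+|\partial^2q|+N^{-c}\,]\big),\tag{D2}$$
$$ce^{-t_1}|\partial q|^2-N^{-c}\le\Gamma U=O\big(|\partial q|^2+N^{-c}\big).\tag{D3}$$
Here $\partial q$ and $\partial^2q$ involve only the $\partial_j$, and $\nu=1+\sqrt N\sum_{v'}|\eta_{v'}|$ satisfies $\int\nu^2\prec1$.

Third, stopping and Doob's inequality give $\Pr(\sup|M|>a,\ \langle M\rangle\le a')\le a'/a^2$ for a martingale started at zero with continuous bracket. A martingale with small bracket is therefore small.

### 2. The ideal is stable under differentiation

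Let $q\in\mathcal I$. Since $\Gamma U=\mathcal L(U^2)-2U\mathcal LU$,
$$\int_{t_0}^{t_1}\Gamma U\,dt=U(t_1)^2-U(t_0)^2-2\int_{t_0}^{t_1}U\mathcal LU\,dt-M,$$
where $M$ is a martingale increment with bracket at most $\sup(2|U|+|\Delta U|)^2\int\Gamma U$. We have $\int|\mathcal LU|\prec1$ and $\int\Gamma U\prec1$, so every term on the right is small. Hence $\int\Gamma U$ is small.

By Eqs. (D3) and (D1), $\partial_jq\in\mathcal I$ for all $j$. Repeating the argument gives $\partial_j\partial_kq\in\mathcal I$.

The martingale part of $U$ is small, and so is $U$. Therefore $\int_s^t\mathcal LU$ is uniformly small. Equations (D2) and (D1) give $Xq\in\mathcal I$.

Now let $q_0$ be $\mathrm{Re}\,z_v$ or $\mathrm{Im}\,z_v$. By the definition of $\mathcal E$ and Eq. (D1), $q_0-\langle q_0\rangle_t$ is uniformly small. The noise in Eq. (C2) is small because $\kappa(v)<1$. Integrating that equation and using Eq. (D1) gives $Xq_0\in\mathcal I$.

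### 3. The ideal contains 1

Suppose it does not. By Hilbert's Nullstellensatz, its elements have a common complex zero $z^*$.

For real $y_j$, consider the trajectory of $X_y=X+\sum_jy_j\partial_j$ that starts at $z^*$. By triangularity it exists for all times, is analytic, and converges to the unique fixed point. That point solves
$$z_{v'}=\mathbf 1(\kappa(v')=1)\,y_{v'}+Q_{v'}(z),\qquad y_{(\beta,-n)}=\overline{y_{(\beta,n)}},$$
where the $y_j$ are the real and imaginary parts of the $y_{v'}$. Unfolding this recursion gives $z_v=Y_v(y)$.

The ideal is stable under $X_y$. For $q\in\mathcal I$, all time derivatives of $q$ along the trajectory thus vanish at time zero, and $q$ vanishes on the whole trajectory. In particular $X_yq_0=Xq_0$ vanishes there, so $q_0$ keeps its initial value.

It follows that $Y_v(y)$ does not depend on $y$. Since $Y_v(0)=0$, it is the zero polynomial, a contradiction.

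### 4. Genericity

The set of optimal trees depends only on $\gamma$ and on the pattern of nonzero coefficients. The number $Y_v(1,\dots,1)$ is a real-analytic function of $m\in(0,1)^D$ and of those coefficients.

For sufficiently small rates, the finitely many $g_{\alpha,k}$ that occur are positive, because $\Phi^{(k)}(\zeta)>0$ for sufficiently negative $\zeta$. If the signs are chosen so that all nonzero $J^{(n)}_{\alpha\beta}$ with $n\ne0$ are positive, every tree has positive weight. The function is therefore not identically zero, and its zero set has measure zero. The same holds in terms of $I=-Jm$. ∎

## Appendix E: The explosive triad

We prove Theorem 3(b). Put $s=Kt/\sqrt N$, restrict $s$ to a bounded interval, and stop when $|w|$ or $|\bar u|$ reaches $\delta$. For small $\delta$, the configuration is admissible until then. All $o(1)$ terms below tend to zero in probability, uniformly on this interval.

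In Eq. (C3) we now have $\mathcal R=O(\delta^2)+o(1)$. Thus $|\bar u|=O(\delta^2)+o(1)$, and only $w$ can stop the process. There are $o(N)$ updates, so all fixed modes of $x$ are $o(1)$ and the fields with $r\ge2$ are $o(p)$. Since $t=O(N^{1/2-\gamma})$, Lemma 2 gives $\sqrt N\xi=o(1)$.

Expand $\psi_1$ to second order around the constant fields $\bar u$. The modulated fields have modes $\pm3$ and $\pm4$. The only contribution of order at most two to mode 1 is $\overline{w_2w_3}$. The sum in Eq. (2) is therefore
$$\chi_1\overline{w_2w_3}+O(\delta|w|^2)+o(p).$$
The same holds cyclically for the other populations.

Set $Z_1=\sqrt{\chi_2\chi_3N}\,(x_1^{(n_1)}-\xi_1^{(n_1)})$, and define $Z_2$ and $Z_3$ cyclically. Then $Z$ is absolutely continuous and
$$\frac{dZ}{ds}=\nabla H(Z)+O(\delta|Z|^2)+o(1+|Z|^2),\qquad H=\mathrm{Re}(Z_1Z_2Z_3).\tag{E1}$$
The initial value converges in law to a nondegenerate Gaussian vector in $\mathbb C^3$. While $Z$ is bounded, $w=o(1)$, so Eq. (E1) holds with arbitrarily small $\delta$. By Gronwall's inequality, $Z$ follows the flow of $\nabla H$ on bounded sets.

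Along that flow,
$$\frac d{ds}|Z_j|^2=2H,\qquad\frac d{ds}(Z_1Z_2Z_3)=\sum_{j<k}|Z_jZ_k|^2\ge3|Z_1Z_2Z_3|^{4/3}.$$
Thus $H_0=\mathrm{Im}(Z_1Z_2Z_3)$ is conserved, and it is almost surely nonzero. The inequality $dH/ds\ge3(H^2+H_0^2)^{2/3}$ forces blow-up in finite time. The differences $|Z_j|^2-|Z_k|^2$ are also conserved, so $H/|Z|^3\to3^{-3/2}$ at blow-up.

By Sard's theorem, choose a regular value $a\in(0,3^{-3/2})$ of $H$ on the unit sphere. Almost every solution of the limiting flow enters the open set
$$\mathcal C=\{|Z|>1,\ H>a|Z|^3\}$$
before it blows up. The network therefore enters $\mathcal C$ by time $s_0$ with a probability that tends to one as $N\to\infty$ and then $s_0\to\infty$.

Write $\hat Z=Z/|Z|$ and let $\nabla_{\rm S}$ be the gradient on the sphere. For $|Z|\geq1$, Eq. (E1) gives
$$\frac{d}{ds}H(\hat Z)=|Z|\big[|\nabla_{\rm S}H(\hat Z)|^2+O(\delta)\big],\qquad
\frac{d|Z|}{ds}=|Z|^2\big[3H(\hat Z)+O(\delta)\big].$$
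Fix $\delta$ so small that the first derivative is positive near $H(\hat Z)=a$ and the second is at least $a|Z|^2$ in $\mathcal C$. Then $Z$ cannot leave $\mathcal C$ before the process is stopped, and it would diverge within a further time $1/a$. Hence $|w|$ reaches $\delta$ by $s=s_0+1/a$. ∎
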